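# Boundary Crossings and the Decidability of MITL Verification for Continuous-time Systems up to a Disturbance Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstractions of continuous-time systems often assume that changes of atomic propositions are far apart in time. We ask how far this assumption can be relaxed for Metric Interval Temporal Logic (MITL), with exact regions and exact time bounds, if an arbitrarily small gap in the disturbance bound is tolerated. We consider computable Lipschitz dynamics, a compact semialgebraic state space, semialgebraic regions, and an initial state off their boundaries. If trajectories change label at most twice in every window of some known length, we construct a one-clock timed automaton that is sound and complete up to the gap, so verification is decidable. With three changes per window, the problem is $\Pi^1_1$-hard, already for a fixed planar harmonic oscillator and any two disturbance bounds in $(0,1]$. For linear predicates that are crossed transversally in an invariant state space, we prove a dichotomy. The problem is decidable for all gaps below the maximal disturbance iff no trajectory with smaller disturbance returns to a point where the boundaries have linearly dependent normals.

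## 1 Introduction

Requirements on physical systems concern both the order and the timing of events. *Metric Interval Temporal Logic* (MITL) [2] expresses both, and it is the basis of Signal Temporal Logic [16]. Its formulas can be translated to timed automata [1], so model checking is decidable once the system is given as such an automaton. The difficulty is to obtain the automaton from a differential equation.

Exact verification of nonlinear systems is undecidable, but noise often restores decidability [6, 7]. Liu made this precise for symbolic control. For any two disturbance bounds $\delta<\delta'$, there is a finite model that over-approximates the system with bound $\delta$ and under-approximates the one with bound $\delta'$ [14, 15]. In continuous time, his result treats Linear Temporal Logic (LTL), and it also shrinks the regions of the atomic propositions by a margin. The margin changes the meaning of a specification. When both $p$ and $\neg p$ are shrunk, neither holds near the boundary, so even $\Box(\neg p\lor\Box p)$ fails on every trajectory that enters $p$.

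Pruekprasert and Eberhart [18] keep the regions exact. They record one of four patterns for each proposition on each time slice and obtain a sound verification algorithm for LTL. They assume that, within a slice, no proposition changes twice and no two propositions change. Their algorithm is not complete, and they leave open how to relax the assumption with further patterns. This raises the question studied here: *which clusters of boundary crossings can an abstraction handle soundly and completely, including their timing?*

**Contribution.** We study MITL verification with exact regions, up to a gap $\delta<\delta'$, for the systems of Section 2.

1. *Two crossings per window are decidable* (Theorem 1). For semialgebraic regions, we compute one timed automaton that is sound and complete up to the gap for all formulas at once. The hypothesis is weaker than that of [18]: it allows a corner crossing or an arbitrarily short pulse.
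2. *Three crossings are not* (Theorem 3 and Corollary 2). The problem is $\Pi^1_1$-hard for a harmonic oscillator, and it suffices to drop either half of the assumption of [18]. With three linear predicates, it stays undecidable on instances whose answer survives small changes of the trajectory and of the thresholds.
3. *A geometric criterion* (Corollary 1). For linear predicates crossed transversally in an invariant state space, any number of crossings may cluster. Undecidability arises exactly when a trajectory can return to a point where the active normals are dependent.

The threshold has a simple cause. Two nearby crossings determine one short duration, and a semialgebraic set of durations is trivial near zero. Three crossings determine two short durations, and the geometry can tie them together up to a constant factor. We show that this crude relation suffices for universal computation.

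The closest negative result we know is that of Henzinger and Raskin [9], who showed that undecidability for timed and rectangular automata survives when trajectories are replaced by open tubes. Their tubes may be arbitrarily thin, whereas our disturbance gap is fixed in advance. We also use no punctual intervals, the usual source of undecidability in metric logics [2]. On the positive side, Furia and Rossi [8] give sound approximations of metric formulas under a dwell time, Kochdumper and Bak [10] treat linear systems on bounded horizons, and Roop et al. [19] assume that signals are constant between clock ticks.

**Outline.** Section 2 states the problem. Section 3 constructs the abstraction, and Section 4 derives the verification algorithms. Section 5 proves undecidability, and Section 6 applies it to the oscillator. Three technical proofs are in Appendix A.

**Notations.** We write $\|\cdot\|$ for the infinity norm and $\overline C$ for the closure of $C$. For intervals, $|I|$ is the length of $I$, and $I\Subset J$ means that $I$ lies in the interior of $J$. Semialgebraic sets have real algebraic coefficients, and we freely use effective quantifier elimination over the reals.

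## 2 Dynamical Systems and MITL Specifications

### 2.1 Systems with Disturbances

A *system* $\Sigma=(X,f,x_{\rm in})$ consists of a compact semialgebraic set $X\subseteq\mathbb R^n$, a map $f\colon\mathbb R^n\to\mathbb R^n$, and an algebraic point $x_{\rm in}\in X$. The map $f$ has a known Lipschitz constant $L$ and can be evaluated to any precision.

A *$\delta$-solution* is an absolutely continuous curve $\sigma$ with $\|\dot\sigma-f(\sigma)\|\le\delta$ almost everywhere. A *$\delta$-trajectory* is a $\delta$-solution $\sigma\colon\mathbb R_{\ge0}\to X$ with $\sigma(0)=x_{\rm in}$.

### 2.2 Atomic Propositions and Events

Let $\mathrm{AP}$ be finite, and let $P\colon X\to2^{\mathrm{AP}}$ be a semialgebraic labeling that is constant near $x_{\rm in}$. The *signal* of $\sigma$ is $P\circ\sigma$. We write $\mathrm{Sig}(\delta)$ for the set of signals of $\delta$-trajectories.

An *event* is a time at which the signal is not locally constant. A set of signals is *$k$-sparse with window $\tau>0$* if each of them has at most $k$ events in every closed interval of length $\tau$. Assumption 1 of [18], with slices of length $\tau$, implies $1$-sparsity with window $\tau/2$.

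### 2.3 MITL with Signal Semantics

Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\lor\varphi\mid\varphi\,\mathrm U_I\,\varphi,$$
where $I\subseteq\mathbb R_{\ge0}$ is an interval of positive length with rational or infinite endpoints. The formula $\varphi\,\mathrm U_I\,\psi$ holds at $t$ iff $\psi$ holds at some $t'\in t+I$ and $\varphi$ holds on $[t,t')$. We put $\Diamond_I\varphi=\top\,\mathrm U_I\,\varphi$ and $\Box_I\varphi=\neg\Diamond_I\neg\varphi$, and we omit $I=[0,\infty)$. The formulas that use only this interval form the continuous-time LTL of [18].

We write $\Sigma_\delta\vDash\varphi$ if $\varphi$ holds at time $0$ on every signal in $\mathrm{Sig}(\delta)$.

**Proposition 1 ([1, 2]).** *Over signals with finitely many events in each bounded interval, the models of an MITL formula are accepted by a computable timed Büchi automaton. Such automata are effectively closed under intersection, and their emptiness is decidable.*

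### 2.4 System Verification up to a Gap

**Problem 1.** Given $\Sigma$, $P$, rationals $0\le\delta<\delta'$, and an MITL formula $\varphi$, answer *yes* if $\Sigma_{\delta'}\vDash\varphi$ and *no* if $\Sigma_\delta\nvDash\varphi$. In the remaining case, either answer is allowed.

Thus *yes* certifies $\varphi$ for the bound $\delta$, and *no* refutes it for $\delta'$. Our hardness reductions produce only instances where the answer is forced.

## 3 System Abstraction

We build a finite graph whose edges carry short pieces of signals together with their possible durations. Throughout this section, $\mathrm{Sig}(\delta)$ is $k$-sparse with a known rational window $\tau$.

### 3.1 Cells and Arcs

In a convex region, a short piece of trajectory can be replaced by its chord, as in the analysis of linear hybrid automata [4]. The next lemma provides a substitute for chords in curved regions. It adapts to velocities an idea that Kurdyka and Orro [11] used for lengths. The proof is in Appendix A.1.

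**Lemma 1.** *Given a bounded semialgebraic set and a rational $\varepsilon>0$, one can compute a finite partition of it into semialgebraic cells $C$ with the following property. For all $x\in C$ and $y\in\overline C$, there is a Lipschitz path $\pi\colon[0,1]\to\overline C$ from $x$ to $y$ such that $\pi([0,1))\subseteq C$ and $\|\dot\pi-(y-x)\|\le\varepsilon\|y-x\|$ almost everywhere.*

Put $\zeta=(\delta'-\delta)/7$, take a rational $V\ge\max_X\|f\|+\delta'$, and let $\varepsilon=\zeta/V$. Choose a rational $h\in(0,\tau]$ such that $2LVh\le\zeta$ and no $\delta'$-trajectory has an event in $[0,h]$. Let $\tilde f$ be a rational step function on a grid with $\|\tilde f-f\|\le\zeta$ on $X$.

Apply Lemma 1 to each level set of $P$, and let $\nu$ be the total number of cells. Put $\kappa=h/(4(k+2)\nu)$, and choose $\eta>0$ with $\eta(1/\kappa+L)\le\zeta$. Compute a finite set of algebraic points, called *anchors*, that contains $x_{\rm in}$ and an $\eta$-dense subset of every cell.

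An *arc* is a path from Lemma 1, or its reverse, rescaled to a duration $d\in(0,h]$. An arc from $x$ to $y$ is *admissible* if
$$\|(y-x)/d-\tilde f(x)\|\le\delta+3\zeta. \tag{1}$$
Its velocity is then within $\varepsilon V=\zeta$ of $(y-x)/d$, and $f$ stays within $2LVh\le\zeta$ of $f(x)$ along it. Hence an admissible arc is a $(\delta+6\zeta)$-solution in $X$.

### 3.2 Symbolic Models

A *hop* is a concatenation of at most $2(k+1)\nu+2$ admissible arcs with the following properties.

- It leads from an anchor to an anchor in time at most $h$.
- It has $r\le k$ events, none at its endpoints.
- The events cut it into *phases* of durations $d_0,\dots,d_r$, with $d_0,d_r\ge\kappa$.

Its *pattern* is the sequence of labels on the open phases and at the events.

The symbolic model $\mathcal S$ is a graph on the anchors. It has an edge $e=(q,o,q')$ whenever some hop from $q$ to $q'$ has pattern $o$. The edge carries the set $D_e$ of duration vectors of these hops. Once we fix the cells of the arcs and of their endpoints, being a hop with pattern $o$ is a semialgebraic condition on endpoints and durations. So $D_e$ is semialgebraic and computable.

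A signal in $\mathrm{Sig}(\mathcal S)$ is obtained by following an infinite path from $x_{\rm in}$ and choosing a vector in $D_e$ at each edge. We delete all edges that lie on no such path.

**Lemma 2.** $\mathrm{Sig}(\delta)\subseteq\mathrm{Sig}(\mathcal S)\subseteq\mathrm{Sig}(\delta+6\zeta)$.

*Proof.* The second inclusion follows by concatenating hops. For the first, we turn a $\delta$-trajectory $\sigma$ into a sequence of hops with the same signal.

For $s<t\le s+h$, the mean velocity of $\sigma$ on $[s,t]$ is within $\delta+\zeta$ of $f(\sigma(s))$. So an arc from $\sigma(s)$ to $\sigma(t)$ of duration $t-s$ satisfies (1). If $t-s\ge\kappa$, this remains true after moving one endpoint by at most $\eta$.

Each slice $[jh/2,(j+1)h/2]$ contains an event-free closed interval of length $2\nu\kappa$. Take $2\nu+1$ times in it with spacing $\kappa$. At three of them, $s_j^-<s_j<s_j^+$, the trajectory is in the same cell. Choose an anchor in this cell within $\eta$ of $\sigma(s_j)$. On $[s_j^-,s_j^+]$, replace $\sigma$ by two admissible arcs that meet at this anchor at time $s_j$.

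Cut the remaining intervals at their events, and let $[u,u']$ be one of the pieces. Some cell $C$ is visited at times arbitrarily close to $u$ from the right. Put
$$u_1=\sup\{t\in(u,u')\mid\sigma(t)\in C\},$$
and pick $t\in(u,u_1)$ with $\sigma(t)\in C$. Both $\sigma(u)$ and $\sigma(u_1)$ lie in $\overline C$. We can therefore replace $\sigma$ on $[u,u_1]$ by two admissible arcs that meet at $\sigma(t)$ and lie in $C$ on $(u,u_1)$. The signal is constant on $(u,u')$, so it is unchanged.

If $u_1<u'$, we continue from $u_1$. The cell $C$ is not visited in $(u_1,u')$, so there are at most $\nu$ rounds.

Consecutive anchor times are at most $h$ apart, so at most $k+1$ pieces lie between them. There is no event within $\kappa$ of an anchor time, including time $0$. Hence the parts between anchors are hops. ∎

## 4 System Verification

To apply Proposition 1, we replace the sets $D_e$ by *boxes*, that is, products of rational intervals. Call a vector *realizable* for $e=(q,o,q')$ if it is the duration vector of a $\delta'$-solution in $X$ from $q$ to $q'$ with pattern $o$.

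Suppose that every $D_e$ is covered by finitely many boxes of realizable vectors. Replacing $D_e$ by their union gives a timed automaton $\mathcal A$ with one clock, which is reset after each phase. By Lemma 2,
$$\mathrm{Sig}(\delta)\subseteq\mathrm{Sig}(\mathcal A)\subseteq\mathrm{Sig}(\delta'). \tag{2}$$
Model checking $\mathcal A$ against $\varphi$ then solves Problem 1.

### 4.1 Two Events per Window

**Theorem 1.** *If $\mathrm{Sig}(\delta)$ is $2$-sparse with a given rational window, then for every rational $\delta'>\delta$ one can compute a one-clock timed automaton satisfying (2). Hence Problem 1 is decidable on these instances.*

*Proof.* Rescaling a phase of a hop by a factor in $[1/(1+\varepsilon),1+\varepsilon]$ preserves the pattern and changes the velocity by at most $\varepsilon V=\zeta$. The result is thus a $\delta'$-solution. (Clock drift is used in a similar way in [5].)

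Partition $[\kappa,h]$ into finitely many rational intervals whose endpoints have ratio at most $1+\varepsilon$. If $e$ has at most one event, all its durations lie in $[\kappa,h]$. By rescaling, every product of these intervals that meets $D_e$ consists of realizable vectors.

Now let $e$ have two events, so that only $d_1$ can be short. For intervals $I_0,I_2$ of the partition, put
$$D=\{d_1\mid (d_0,d_1,d_2)\in D_e\text{ for some }d_0\in I_0,\ d_2\in I_2\}.$$
This is a semialgebraic subset of the line. We can therefore compute a rational $\lambda\in(0,h)$ such that $(0,\lambda)$ is contained in $D$ or disjoint from it.

In the first case, we keep the box $I_0\times(0,\lambda)\times I_2$. Each of its vectors is realized by taking a hop with the same $d_1$ and rescaling the outer phases. In both cases, we partition $[\lambda,h]$ as above and keep the boxes $I_0\times I_1\times I_2$ that meet $D_e$. The boxes we keep cover $D_e$ and consist of realizable vectors. ∎

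### 4.2 Linear Predicates

We now allow larger clusters. The labeling is *linear* if each $p_i$ is the predicate $g_i\ge0$, where the $g_i$ are rational affine functions whose zero sets are distinct hyperplanes. It is *transversal at level $\Delta$* if $\nabla g_i\cdot v\ne0$ whenever $x\in X$, $g_i(x)=0$, and $\|v-f(x)\|\le\Delta$.

By compactness, these products stay away from zero near the hyperplanes, and they have the sign of the continuous function $\nabla g_i\cdot f(x)$. Since speeds are bounded, there are positive constants $\theta_0,\tau_0,v_-,v_+$ with the following property.

> **(T)** If a $\Delta$-solution $\sigma$ in $X$ satisfies $|g_i(\sigma(t))|\le\theta_0$, then $g_i\circ\sigma$ is monotone within time $\tau_0$ of $t$, with absolute slope in $[v_-,v_+]$.

In particular, $\mathrm{Sig}(\Delta)$ is $|\mathrm{AP}|$-sparse with window $\tau_0$.

A point of $X$ is *degenerate* if the gradients of the $g_i$ that vanish there are linearly dependent. It is *recurrent* if some $\delta_0$-trajectory with $\delta_0<\Delta$ visits it twice.

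**Assumption 1.** The labeling is linear and transversal at level $\Delta>0$, and every $\Delta$-solution from $x_{\rm in}$ stays in the interior of $X$.

Under this assumption, let $\delta'\le\Delta$, and build $\mathcal S$ with $k=|\mathrm{AP}|$ and $h\le\tau_0$. Every hop is part of a trajectory, and the events of a trajectory are exactly the zeros of the functions $g_i\circ\sigma$. Hence a hop starts and ends off the hyperplanes and meets each of them at most once. An edge is *regular* if the hyperplanes crossed in its pattern have independent normals, and *singular* otherwise.

**Lemma 3.** *Under Assumption 1, one can compute a finite cover of $D_e$ by boxes of realizable vectors for every regular edge $e$.*

*Proof.* It suffices to compute $\lambda>0$ such that every positive vector $d'$ within $\lambda$ of some $d\in D_e$ is realizable. Let $\sigma$ be a hop with duration vector $d$. For each crossed hyperplane $i$, let $t_i'$ be the crossing time prescribed by $d'$. It is within $k\lambda$ of the old one, so $g_i(\sigma(t_i'))=O(\lambda)$. By independence, the equations
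$$\nabla g_i\cdot\xi=-g_i(\sigma(t_i'))$$
have a solution $\xi=O(\lambda)$.

Let $\chi$ rise linearly from $0$ to $1$ during the first $\kappa/2$ time units of the hop, stay at $1$, and return to $0$ during the last $\kappa/2$. For small $\lambda$, the curve $\tilde\sigma=\sigma+\chi\xi$ is a $(\delta'-\zeta/2)$-solution, and $g_i(\tilde\sigma(t_i'))=0$. It stays in $X$ because it extends a $\delta'$-solution from $x_{\rm in}$.

By (T), any $g_j\circ\tilde\sigma$ that has a zero is strictly monotone on the whole hop. Since the endpoints are unchanged, $\tilde\sigma$ has no further crossings. Finally, rescaling the last phase to its prescribed duration changes the velocity by at most $\zeta/2$ when $\lambda$ is small. All the constants involved are computable. ∎

**Theorem 2.** *Fix a labeled system that satisfies Assumption 1 and has no recurrent degenerate point. Then Problem 1 is decidable on inputs with $\delta'\le\Delta$.*

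*Proof.* We first show that, for small $h$, no singular edge lies on a cycle. Fix $\rho>0$ with $(1+L)\rho<\zeta$. The source $q$ of a singular edge is within $O(h)$ of each hyperplane in a dependent family. By compactness, for small $h$ it is within $\rho$ of a degenerate point $x^*$.

If the edge lies on a cycle, some $(\delta+6\zeta)$-trajectory visits $q$ at two times larger than $1$. Adding $\min(t,1)(x^*-q)$ gives a solution with disturbance below $\delta'$ that visits $x^*$ twice. By Assumption 1 it is a trajectory, which is a contradiction.

So we halve $h$ until no singular edge lies on a cycle. Each path then uses each singular edge at most once. Replace the duration sets of the regular edges by the boxes of Lemma 3. The resulting model satisfies the inclusions (2), and it remains to decide whether one of its signals violates $\varphi$.

Temporarily allow all durations in $(0,h]$ on the singular edges, and take the product with the automaton for $\neg\varphi$. Rescale time so that all clock constants are integers. Fix the set $E$ of singular edges used by a run, and let $t_1,\dots,t_m$ be the endpoints of their phases. The *type* of the run consists of:

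- the order, with equalities, of $0$ and the fractional parts of the $t_j$;
- the integer parts of the durations of these phases.

There are finitely many types. Whether an accepting run of a given type exists is an emptiness question for a timed automaton. Indeed, for $0$ and for each $t_j$, we add a clock that is reset at that time and whenever it reaches $1$.

Let $\vartheta$ be an increasing homeomorphism of $\mathbb R_{\ge0}$ with $\vartheta(t+1)=\vartheta(t)+1$. It preserves all comparisons of time differences with integers, so it maps accepting runs to accepting runs. Hence, if a type occurs, it occurs with every tuple of fractional parts in the prescribed order.

The type and these fractional parts determine the durations on $E$. By quantifier elimination, we can decide whether some such tuple puts them in the rescaled sets $D_e$. A violating signal exists iff this test succeeds for some $E$ and some type that occurs. ∎

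## 5 Undecidability

We now show that a recurrent degenerate point lets a formula simulate counter machines. Each passage near the point produces two durations of comparable size. The disturbance blurs their ratio, so we first need machines that tolerate this error.

### 5.1 Blurred Counter Machines

A *blurred machine* has finitely many control states, including an initial and a final one. It has finitely many registers over the positive integers, all initially $1$. Each nondeterministic transition carries an assignment $x:=y$, an assignment $x:=y+1$, or a test $x\approx y$.

A run is *$\Lambda$-blurred* if $x\le\Lambda y$ and $y\le\Lambda x$ at every test it executes. It is *exact* if it is $1$-blurred.

**Lemma 4.** *From an integer $\Lambda\ge1$ and a nondeterministic two-counter machine $M$ with a final state, one can compute a blurred machine $M'$ such that:*

1. *if $M$ has an infinite run that visits the final state (resp. infinitely often), then $M'$ has an exact such run;*
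2. *if $M'$ has a $\Lambda$-blurred run that visits the final state (resp. infinitely often), then $M$ has a run that does so.*

The proof, in Appendix A.2, represents an increment by an approximate squaring, which outgrows constant-factor errors.

### 5.2 Gauges

A *triple* is a tuple $(a,b,c)$ of reals with $a<b<c$. We write $I=[a,b]$, $J=[b,c]$, and $W=[a,c]$. It is a *$(\mu,\varepsilon)$-triple* if $W\subseteq[-\varepsilon,\varepsilon]$ and $|I|/|W|$ is within $\varepsilon$ of $\mu$.

A *gauge* for $(\delta,\delta')$ consists of formulas $\mathit{Pass},\pi_1,\pi_2,\pi_3$, positive rationals $T$ and $w<T/100$, an integer $K\ge1$, and a real $\gamma$, with the following two properties.

**(G1)** Suppose that $\mathit{Pass}$ holds at time $t$ on a $\delta'$-trajectory. Then there is a triple $(r_1,r_2,r_3)$ in $(t,t+w]$, called the *passage at $t$*, such that within $20w$ of $t$ each $\pi_i$ holds exactly from $r_i$ on. This triple satisfies
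$$\alpha|I|-\beta|J|=\gamma\quad\text{for some }\alpha,\beta\in[1,K]. \tag{3}$$

**(G2)** There are $t_0\ge T$, $\mu\in(0,1)$, and $\varepsilon>0$ such that every sequence $(\mathbf e_l)_{l\ge0}$ of $(\mu,\varepsilon)$-triples is realized by a $\delta$-trajectory, in the following sense. The formula $\mathit{Pass}$ holds at each time $t_0+lT$, with passage $t_0+lT+w/2+\mathbf e_l$, and it holds only within $w$ of these times.

A *shift of size $\theta$* replaces each predicate $g_i\ge0$ by $g_i\ge\theta_i$, where $|\theta_i|\le\theta$.

**Lemma 5.** *Let the labeling be linear and transversal at level $\delta'$, and let $\delta_0<\delta<\delta'$. Suppose that a $\delta_0$-trajectory in the interior of $X$ visits a degenerate point $x^*$ twice. Then there is a gauge for $(\delta,\delta')$. Property (G1) survives every shift of size $\theta_0$, with only $\gamma$ changing.*

*If three of the normals at $x^*$ are dependent, the gauge can be chosen so that the realizations in (G2) are stable. That is, for each $H$, the conclusion of (G2) persists up to time $H$, with passages moved arbitrarily little, for all sufficiently small shifts and all $\delta'$-trajectories sufficiently close to the realization on $[0,H+T]$.*

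The proof is in Appendix A.3.

### 5.3 Encoding Runs by Triples

We encode configurations using only strict inequalities between entries of triples. Define two relations:

- $\mathbf t'$ is a *copy* of $\mathbf t$ if $I\Subset I'$ and $J'\Subset J$;
- $\mathbf t'$ is a *successor* of $\mathbf t$ via $\mathbf t^1,\mathbf t^2$ if
$$J\Subset W^1,\qquad I^1\Subset W^2,\qquad J^2\Subset W'\Subset J. \tag{4}$$

Fix a blurred machine $M'$. A *block* is a list of $N$ triples. It consists of a *marker*, which comes first, a *flag* for each control state, a *main triple* for each register, two *auxiliary* main triples, and two *witnesses* for each main triple.

A block is *in state $q$* if the flag of $q$ lies strictly to the right of all its other triples. It is *witnessed* if, for each main triple, the first witness lies in the interior of $I$ and the second in the interior of $J$. We use four conditions.

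- $\mathit{Mark}$: the first triple lies strictly to the left of the other $N-1$.
- $\mathit{Init}$: the block is witnessed and in the initial state, and each register holds a copy of the first auxiliary triple.
- $\mathit{Final}$: the block is in the final state.
- $\mathit{Step}$, on two blocks: the second block is witnessed, and $M'$ has a transition between their states such that every unassigned register holds a copy of its old triple, and
  - for $x:=y$, the new triple of $x$ is a copy of the old triple of $y$;
  - for $x:=y+1$, it is a successor of the old triple of $y$ via the new auxiliary triples;
  - for $x\approx y$, the new triple of $y$ is also a copy of the old triple of $x$.

A finite or infinite sequence of blocks is *valid* if its first block satisfies $\mathit{Init}$ and consecutive blocks satisfy $\mathit{Step}$.

**Lemma 6.** *Put $B=2K+1$ and $\Lambda=4B^2$.*

1. *If all triples of a valid sequence satisfy (3) with the same $\gamma$, then its states are those of a $\Lambda$-blurred run.*
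2. *For all $\mu\in(0,1)$ and $\varepsilon>0$, the states of any infinite exact run are those of a valid sequence of blocks of $(\mu,\varepsilon)$-triples. In this sequence, $N$ consecutive triples satisfy $\mathit{Mark}$ iff they form a block. On any finite prefix, validity, the states, and this last property survive small perturbations.*

*Proof.* (1) Applying (3) to a witness inside $J$ gives $|\gamma|\le K|J|$. Applying (3) to the main triple then gives $|I|\le2K|J|$. Symmetrically, $|J|\le2K|I|$. So both halves of every main triple have length between $|W|/B$ and $(1-1/B)|W|$.

Copying does not decrease $|I|$ or increase $|J|$. For a successor, (4) gives $|J'|\le(1-1/B)|J|$ and
$$|I'|\ge|J^2|/B\ge|I^1|/B^2\ge|J|/B^3\ge|I|/B^4.$$

Execute the assignments of the transitions provided by $\mathit{Step}$. Let $I_*,J_*$ be the halves of the first auxiliary triple of the first block. By induction, the triple of a register with value $u$ satisfies
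$$|I|\ge B^{-4(u-1)}|I_*|,\qquad |J|\le(1-1/B)^{u-1}|J_*|.$$

Consider a test on values $u$ and $v$, taken in either order. The two old triples have a common copy $\mathbf t'$, so
$$B^{-4(u-1)}|I_*|\le|I'|\le B|J'|\le B^2(1-1/B)^{v-1}|I_*|.$$
Taking logarithms gives $(v-1)/B\le(4u-2)\ln B$, and hence $v\le\Lambda u$.

(2) Let $\mathbf t=(0,\mu,1)$. Choose triples $\mathbf t^1,\mathbf t^2,\mathbf t'$ with the same proportions such that $W^1=J$, $W^2=I^1$, and $W'=J^2$. Then $W'\Subset J$. Slightly enlarging these three triples in turn makes all the inclusions in (4) strict.

Let $S$ be the increasing affine map with $S(\mathbf t)=\mathbf t'$. It is a contraction with a fixed point in $[0,1]$, so it maps $[-1,2]$ into itself. Put
$$\mathbf t_j=(-\varepsilon_j,\ \mu+\varepsilon_j,\ 1-\varepsilon_j),\qquad 0<\varepsilon_0<\varepsilon_1<\cdots.$$
Take $\sup_j\varepsilon_j$ small. Then $\mathbf t_0$ is a copy of $\mathbf t$, each $\mathbf t_{j+1}$ is a copy of $\mathbf t_j$, and $S(\mathbf t_{j+1})$ is a successor of $\mathbf t_j$ via $\mathbf t^1,\mathbf t^2$.

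In block $j$, a register with value $u$ holds $S^{u-1}(\mathbf t_j)$. After an increment of the value $u$, the auxiliary triples are $S^{u-1}(\mathbf t^1)$ and $S^{u-1}(\mathbf t^2)$. Otherwise both are $\mathbf t$.

All other triples have the proportions of $\mathbf t$. We place the witnesses as required, the marker in $[-3,-2]$, the flag of the current state in $[3,4]$, and the other flags in $[0,1]$. Finally, we scale everything by $\varepsilon/4$.

The sequence is valid, since tests in an exact run compare equal values. Any $N$ consecutive triples contain exactly one marker, and it lies strictly to the left of the others. All these facts are strict inequalities, so they are stable on finite prefixes. ∎

### 5.4 Translation to MITL

Fix a gauge, and take $T$ as the unit of time. By (G1), two times that satisfy $\mathit{Pass}$ and are at most $18w$ apart have the same passage. So when
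$$\mathit{Frame}=\bigwedge_{j=1}^{2N}\Diamond_{[j-w,\,j+w]}\mathit{Pass}$$
holds at $t$, it determines $2N$ passages $(r_1^j,r_2^j,r_3^j)$. Their *offsets* $e_i^j=r_i^j-j$ lie in $(t-w,t+2w]$.

For $s\in[t,t+3w]$, the formula $\pi_i^j=\Diamond_{[j-2w,\,j-w]}\pi_i$ holds at $s$ iff $s-w\ge e_i^j$. Consequently,
$$e_i^j<e_{i'}^{j'}\quad\text{iff}\quad\Diamond_{[0,3w]}\big(\pi_i^j\land\neg\pi_{i'}^{j'}\big)\text{ holds at }t.$$
The four conditions of Section 5.3, applied to the offsets, are therefore MITL formulas. The conditions on one block refer to the first $N$ passages. Define
$$
\begin{aligned}
\mathit{Start}&=\mathit{Frame}\land\mathit{Mark},\\
\mathit{Next}&=\mathit{Start}\to\big(\mathit{Step}\land\Box_{[5w,\,N-5w]}\neg\mathit{Start}\land\Diamond_{[N-2w,\,N+2w]}\mathit{Start}\big),\\
\psi_1&=\Diamond\big(\mathit{Start}\land\mathit{Init}\land(\mathit{Next}\ \mathrm U\ (\mathit{Start}\land\mathit{Final}))\big),\\
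\psi_\infty&=\Diamond\big(\mathit{Start}\land\mathit{Init}\land\Box\mathit{Next}\land\Box\Diamond(\mathit{Start}\land\mathit{Final})\big).
\end{aligned}
$$

**Lemma 7.** *If a $\delta'$-trajectory satisfies $\psi_1$ (resp. $\psi_\infty$), then $M'$ has a $\Lambda$-blurred run that visits the final state (resp. infinitely often). If $M'$ has an infinite exact run that does so, then some $\delta$-trajectory satisfies $\psi_1$ (resp. $\psi_\infty$).*

*Proof.* Let $s_0$ witness the outer $\Diamond$. As long as $\mathit{Next}$ holds at $s_j$, we obtain a time $s_{j+1}$ within $2w$ of $s_j+N$ at which $\mathit{Start}$ holds. The last $N$ passages seen from $s_j$ are the first $N$ seen from $s_{j+1}$. Our conditions are invariant under translation, so the offsets form a valid sequence. By (G1) and Lemma 6, its states are those of a $\Lambda$-blurred run.

Any time in $[s_j,s_{j+1}]$ at which $\mathit{Start}$ holds is within $7w$ of $s_j$ or of $s_{j+1}$, and thus sees the same passages as that time. So the occurrences of $\mathit{Start}\land\mathit{Final}$ required by the formula are visits of the run to the final state.

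Conversely, encode the exact run by Lemma 6 and realize its triples by (G2). Then $\mathit{Start}$ holds at the times $s_j=t_0-1+jN$ and only within $2w$ of them, where it sees blocks $j$ and $j+1$. Hence $\mathit{Init}$ holds at $s_0$, $\mathit{Next}$ holds at all times, and $\mathit{Final}$ holds at $s_j$ whenever the $j$-th state is final. ∎

**Proposition 2.** *If a labeled system has a gauge for $(\delta,\delta')$, then Problem 1 is $\Pi^1_1$-hard with $\varphi$ as its only input.*

*Proof.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine $M$ has a run that visits a given state infinitely often [3]. Take $M'$ from Lemma 4 and $\varphi=\neg\psi_\infty$. By Lemma 7, $\Sigma_\delta\nvDash\varphi$ if $M$ has such a run, and $\Sigma_{\delta'}\vDash\varphi$ otherwise. ∎

**Theorem 3.** *Let the labeling be linear and transversal at level $\delta'$, and let $\delta_0<\delta<\delta'$. Suppose that a $\delta_0$-trajectory in the interior of $X$ visits a degenerate point twice. Then Problem 1 is $\Pi^1_1$-hard for this system and these bounds.*

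*If three of the normals at that point are dependent, one can also compute from each two-counter machine $M$ a formula $\varphi_M$ with the following properties.*

1. *If $M$ does not halt, then $\Sigma_{\delta'}\vDash\varphi_M$ under every shift of size $\theta_0$.*
2. *If $M$ halts, there are a $\delta$-trajectory $\sigma$ and $H,\eta>0$ such that every $\delta'$-trajectory within $\eta$ of $\sigma$ on $[0,H]$ violates $\varphi_M$, under every shift of size $\eta$.*

*Proof.* The first claim follows from Lemma 5 and Proposition 2. For the second, make the halting state final, give it a self-loop, and put $\varphi_M=\neg\psi_1$.

The formula does not depend on $\gamma$, so item 1 follows from Lemmas 4, 5, and 7. For item 2, suppose that the exact run reaches the final state in block $j$. The verification of $\psi_1$ in Lemma 7 then uses only the passages before time $t_0+(j+4)N$. It survives small perturbations by the stability statements of Lemmas 5 and 6. ∎

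Putting Theorems 2 and 3 together gives the dichotomy.

**Corollary 1.** *Fix a labeled system that satisfies Assumption 1. Problem 1 is decidable on inputs with $\delta'\le\Delta$ iff no degenerate point is recurrent. Otherwise there is $\delta_0<\Delta$ such that the problem is $\Pi^1_1$-hard for all fixed bounds $\delta_0<\delta<\delta'\le\Delta$.*

## 6 Illustrative Example

Consider the harmonic oscillator
$$f(x_1,x_2)=2\pi\,(1-x_2,\ 1+x_1),\qquad x_{\rm in}=(-4/5,\,-2/5).$$
Let $X$ be the annulus of points at Euclidean distance between $1.2$ and $2$ from $(-1,1)$. The predicates are
$$p_1\colon x_1\ge0,\qquad p_2\colon x_1+x_2\ge0,\qquad p_3\colon x_2\ge0.$$
The same dependency arises whenever a specification compares three quantities pairwise, such as the positions of three vehicles.

In $X$, we have $|f_1|>3$ on the first line, $|f_1+f_2|>10$ on the second, and $|f_2|>3$ on the third. So the labeling is transversal at level $1$. By (T), each proposition has a positive dwell time, and $\mathrm{Sig}(1)$ is $3$-sparse. The undisturbed trajectory is a circle of radius $\sqrt2$ through the origin, which is a degenerate point.

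This labeling violates only the second half of the assumption of [18]. To violate only the first half, we use a single proposition $p$. It equals $p_1\oplus p_2\oplus p_3$ where $x_2-x_1<1$, and $p_2$ elsewhere. Here $\oplus$ is exclusive or.

**Corollary 2.** *For both labelings, $\mathrm{Sig}(1)$ is $3$-sparse, and Problem 1 is $\Pi^1_1$-hard for all fixed bounds $0<\delta<\delta'\le1$. In particular, no timed automaton satisfies (2). Moreover, no recursively enumerable proof system that is sound for $\Sigma_\delta$ proves all the formulas satisfied by $\Sigma_{\delta'}$.*

*Proof.* For three propositions, apply Theorem 3 with $\delta_0=0$.

For one proposition, note that the two definitions of $p$ agree in $X$ near the line $x_2-x_1=1$. So $p$ changes in only two ways. On the side of the origin, it changes at upward crossings of the three lines, and it is right-continuous there. On the far side, at positive distance from these crossings, it turns false at the second line. This gives $3$-sparsity. For small $w$, put
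$$\pi_3=\Box_{[0,2w]}p,\qquad\pi_2=(\neg p)\,\mathrm U\,\pi_3,\qquad\pi_1=p\,\mathrm U\,\pi_2,\qquad\mathit{Pass}=\neg\pi_1\land\Diamond_{[0,w]}\pi_3.$$

Suppose that $\mathit{Pass}$ holds at $t$, with $\pi_3$ true at $s\in(t,t+w]$. Since $\pi_3$ implies $\pi_1$, the proposition $p$ must turn true during $[t,s]$. So the trajectory is on the side of the origin. If $p$ changed only once or twice in $(t,s]$, then $\pi_1$ would hold at $t$.

Hence the three lines are crossed at distinct times $r_1<r_2<r_3$ in $(t,s]$, and by (T) there is no other change within $25w$ of $t$. It follows that, within $20w$ of $t$, each $\pi_i$ holds exactly from $r_i$ on. The middle crossing is that of $x_1+x_2=0$, so (T) gives (3) with $\gamma=0$. This proves (G1). The trajectories of Appendix A.3 also satisfy (G2) for these formulas, and Proposition 2 applies.

Finally, an automaton or a proof system as in the statement would make a $\Pi^1_1$-hard set recursively enumerable. ∎

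The obstruction lies in the timing. The truth of an LTL formula depends only on the sequence of patterns, so Lemma 2 decides Problem 1 for LTL on this same system.

## 7 Conclusions

We have shown that, for semialgebraic regions and up to a disturbance gap, two boundary crossings per window admit a sound and complete timed abstraction, while three already make MITL verification highly undecidable. For transversal linear predicates in an invariant state space, the only cause of undecidability is a recurrent linear dependency among the boundaries.

We have not bounded the size of the abstractions, whose construction relies on quantifier elimination. We also leave open the classification of systems that can chatter along a boundary, and the extension of Theorem 1 to controller synthesis.

## A Omitted Proofs

### A.1 Proof of Lemma 1

We use the L-regular decomposition ([12, Proposition 1.4]; see also [17, Theorem 2.14]). It implies that a bounded semialgebraic subset of $\mathbb R^n$ is a finite disjoint union of semialgebraic sets, each of which has one of the following forms in suitable orthonormal coordinates:

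- the graph of a map $u$ over an open set $U\subseteq\mathbb R^m$ with $m<n$;
- a band $\{(x',x_n)\mid x'\in U,\ u_-(x')<x_n<u_+(x')\}$ over an open set $U\subseteq\mathbb R^{n-1}$.

Here $u$ and $u_-<u_+$ are semialgebraic and $C^1$, with bounded derivatives.

We prove by induction on $n$ that the partition exists, with paths that depend semialgebraically on $(x,y)$. The case $n\le1$ is clear. Changes of coordinates affect norms only by constant factors, so we may assume that the set is a graph or a band.

Take a small $\varepsilon'>0$. Partition $U$ into semialgebraic sets on which the derivatives of the defining maps vary by at most $\varepsilon'$. Refine this partition by the induction hypothesis for $\varepsilon'$. Let $C'$ be one of its cells, and let $C$ be the part of the set over $C'$.

Take $x\in C$ and $y\in\overline C$ with $x\ne y$, and put $\ell=\|y-x\|$. Let $\beta$ be the path for $C'$ between their projections $x'$ and $y'$. For each defining map $u$, the derivative of $u\circ\beta$ varies by $O(\varepsilon')\|y'-x'\|$ and has size $O(\|y'-x'\|)$. So $u$ is Lipschitz on $C'$ and extends continuously to $\overline{C'}$. Moreover, the derivative of $u\circ\beta$ is within $O(\varepsilon'\ell)$ of its mean $u(y')-u(x')$.

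For a graph, the path $(\beta,u\circ\beta)$ is thus as required.

For a band, put
$$G_\mp(s)=u_\mp(\beta(s))\pm\theta(1-s)\,(u_+-u_-)(\beta(s)).$$
Choose $\theta\in(0,1/2)$, semialgebraically in $(x,y)$, so small that $G_-(0)\le x_n\le G_+(0)$ and the derivatives of $G_\mp$ still vary by $O(\varepsilon'\ell)$. We also have $G_-(1)\le y_n\le G_+(1)$.

Let $A(s)=(1-s)x_n+sy_n$, and let the last coordinate of the path be the median of $G_-$, $A$, and $G_+$. This path joins $x$ to $y$ and lies in $C$ for $s<1$.

If $G_->A$ somewhere, then the derivative of $G_--A$ takes both signs, because $G_-\le A$ at both ends. It is therefore $O(\varepsilon'\ell)$ throughout. The same holds for $G_+$. Hence the derivative of the median is within $O(\varepsilon'\ell)$ of $y_n-x_n$. Taking $\varepsilon'$ small completes the induction.

Finally, fix the number and degrees of the polynomials that describe a partition and its paths. Correctness is then a first-order condition on their coefficients. Enumerating these formats and applying quantifier elimination finds a solution with algebraic coefficients. ∎

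### A.2 Proof of Lemma 4

One register is never modified and serves as the constant $1$. Let "repeat" execute its body a nondeterministic number of times, possibly zero. In the spirit of Lipton's nested loops [13], define $\mathrm{Sq}(x)$ by

```
z := 1;  i := 1;
repeat { j := 1;  repeat { j := j+1;  z := z+1 };  j ≈ x;  i := i+1 };
i ≈ x;  x := z
```

An exact execution exists, and it yields $1+(x-1)^2$. In a completed $\Lambda$-blurred execution with $x\ge2\Lambda$, each loop runs between $x/(2\Lambda)$ and $\Lambda x-1$ times. With $\Gamma=4\Lambda^2$, the result therefore lies in $[x^2/\Gamma,\ \Gamma x^2]$.

Say that $x$ has *level* $l\ge0$ if
$$2^{l+1}+1\le\log_\Gamma x\le2^{l+2}-1.$$
The macro doubles $\log_\Gamma x$ up to an error of at most $1$, so it sends level $l$ to level $l+1$. Values of different levels differ by a factor of at least $\Gamma^2>\Lambda$. Hence a test on two values that have levels can succeed only if the levels agree.

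The machine $M'$ first sets a register $o$ to $\Gamma^3$, which has level $0$, by a fixed chain of increments. It represents each counter of $M$ by the level of a register $x$, which starts as a copy of $o$. It simulates the instructions as follows.

- Increment: $\mathrm{Sq}(x)$.
- Zero test: $x\approx o$.
- Decrement of a nonzero counter: $y:=o$; repeat $\mathrm{Sq}(y)$; $y':=y$; $\mathrm{Sq}(y')$; $y'\approx x$; $x:=y$.

The states of $M$, including the final one, are visited only between completed simulations. In a $\Lambda$-blurred run, each completed simulation acts correctly on the levels. This proves item 2.

In an exact run, level $l$ is always represented by the same number, namely the $l$-th iterate of $x\mapsto1+(x-1)^2$ on $\Gamma^3$. So every step of $M$ has an exact simulation. This proves item 1. ∎

### A.3 Proof of Lemma 5

Choose a minimal dependent family $g_1,\dots,g_m$ among the functions that vanish at $x^*$. The hyperplanes are distinct, so $m\ge3$. We take $m=3$ if possible.

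Put $v=f(x^*)$, and change signs so that $\nabla g_i\cdot v>0$ for all $i$. Up to scaling, there is a unique relation $\sum_ic_ig_i=0$, and all the $c_i$ are nonzero. Two of them have the same sign, so we may assume that $c_1,c_m>0$.

*The formulas.* Let $\ell_i$ be the literal that is true where $g_i>0$ and false where $g_i<0$. Let $w\le\tau_0/30$ be a rational to be fixed below, and put $\lambda_i=\Box_{(0,w)}\ell_i$. We set $(\pi_1,\pi_2,\pi_3)=(\lambda_1,\lambda_2,\lambda_m)$ and
$$
\begin{aligned}
\mathit{Pass}={}&\bigwedge_{i\le m}\big(\neg\lambda_i\land\Diamond_{[0,w]}\lambda_i\big)\ \land\bigwedge_{2<i<m}\Box_{[0,w]}(\lambda_i\leftrightarrow\lambda_2)\\
&\land\Diamond_{[0,w]}(\pi_1\land\neg\pi_2)\land\Diamond_{[0,w]}(\pi_2\land\neg\pi_3).
\end{aligned}
$$

*Property (G1).* Suppose that $\lambda_i$ is false at $t$ and true at some $s\in(t,t+w]$. Then $g_i\circ\sigma$ is nonpositive somewhere in $(t,s]$ and nonnegative on $[s,s+w]$. So it has a zero in $(t,s]$. By (T), it increases strictly within $\tau_0$ of that zero. Hence, within $20w$ of $t$, the formula $\lambda_i$ holds exactly from the zero on.

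The other conjuncts say that $g_1$ vanishes at a time $r_1$, that $g_2,\dots,g_{m-1}$ vanish together at a time $r_2>r_1$, and that $g_m$ vanishes at a time $r_3>r_2$. Evaluating the relation at $\sigma(r_2)$ gives
$$c_1\alpha'(r_2-r_1)-c_m\beta'(r_3-r_2)=0,\qquad\alpha',\beta'\in[v_-,v_+].$$
Dividing by $\min(c_1,c_m)\,v_-$ yields (3) for a fixed $K$. Under a shift of size $\theta_0$, the same argument applies, and the right-hand side becomes a constant determined by the shift.

*A reference trajectory.* The given trajectory provides a path from $x_{\rm in}$ to $x^*$ and a loop at $x^*$. Extend the path by three turns of the loop, and then repeat the loop forever.

Before each of these repetitions, insert the *straight piece* $s\mapsto x^*+sv$, $|s|\le\rho$. Make the endpoints match by adding affine functions of time of size $O(\rho)$ to the path and to the loops. Choose $\rho\le\tau_0/2$ small and such that the new period $T$ is rational. The straight pieces are centered at times $s_l=s_0+lT$, with $s_0\ge2T$.

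By (T), the function $g_1$ has finitely many zeros on the initial path and in each period. Suppose that $g_m$ also vanishes at one of these zeros outside the straight pieces. We then add a small bump there, in a direction that preserves $g_1$ and changes $g_m$, and we do this in the same way in every period.

The result is an eventually periodic $\delta_1$-trajectory $z$, with $\delta_1<\delta$, whose image is a compact subset of the interior of $X$. Outside the straight pieces, $\max(|g_1|,|g_m|)\circ z$ has a positive lower bound.

We can therefore fix $w<T/100$ so small that the following holds for every $\delta'$-trajectory within $w$ of $z$ and every shift of size $w$. If $\mathit{Pass}$ holds at $t$, then the crossing of $g_1$ in $(t,t+w]$ lies within $\rho$ of some $s_l$.

*Property (G2).* Define $\mu\in(0,1)$ by
$$c_1\mu\,\nabla g_1\cdot v=c_m(1-\mu)\,\nabla g_m\cdot v,$$
and put $t_0=s_0-w/2$. Let $\mathbf e_l=(a,b,c)$ be a $(\mu,\varepsilon)$-triple. Since $\nabla g_1$ and $\nabla g_m$ are independent, there is $v'=v+O(\varepsilon)$ with
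$$c_1(b-a)\,\nabla g_1\cdot v'=c_m(c-b)\,\nabla g_m\cdot v'.$$
This is exactly the compatibility condition for the linear system
$$\nabla g_1\cdot\xi=(b-a)\,\nabla g_1\cdot v',\qquad\nabla g_m\cdot\xi=(b-c)\,\nabla g_m\cdot v',\qquad\nabla g_i\cdot\xi=0\quad(1<i<m).$$
So the system has a solution $\xi=O(\varepsilon)$. Along $y(s)=x^*+\xi+(s-b)v'$, the function $g_1$ vanishes at $a$, the functions $g_2,\dots,g_{m-1}$ vanish at $b$, and $g_m$ vanishes at $c$.

Using a fixed cutoff function, modify the $l$-th straight piece so that it equals $y(s)$ for $|s|\le\rho/2$ and keeps its endpoints. Positions and velocities change by $O(\varepsilon)$, uniformly in $l$. For small $\varepsilon<\min(w/4,\rho/2)$, the result is a $\delta$-trajectory within $w/2$ of $z$. On it, $\mathit{Pass}$ holds at $t_0+lT$ with passage $s_l+\mathbf e_l$.

If $\mathit{Pass}$ holds at any time $t$, then its crossing of $g_1$ is within $\rho$ of some $s_l$. By (T), it is the prescribed crossing, so $t$ is within $w$ of $t_0+lT$. This proves (G2).

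*Stability.* If $m=3$, then $\mathit{Pass}$ requires no simultaneous crossings. Consider a small shift and a $\delta'$-trajectory close to the realization on $[0,H+T]$. Each of the finitely many prescribed sign changes before $H$ persists nearby, and it is locally unique by (T). The strict order within each passage is preserved, and the argument that excludes other occurrences of $\mathit{Pass}$ applies unchanged. ∎
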